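# A FILLED FUNCTION METHOD WITH ONE DESCENT PATH FOR NONLINEARLY CONSTRAINED PROBLEMS HAVING A NONDEGENERATE GLOBAL MINIMIZER

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper strengthens the filled function theorem of [1] for the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c_i(x)=0\ (1\le i\le m'),\qquad c_i(x)\ge 0\ (m'<i\le m), \tag{0.1}$$

where $n\ge2$ and the data are twice continuously differentiable. Let $x_1^*$ be a strict constrained local minimizer, and let all feasible points with $f\le f(x_1^*)$ lie within distance $R-h$ of it. A filled function $P$ is constructed, without penalty parameters, from values and gradients at $x,x+he_1,\dots,x+he_n$.

Suppose (0.1) has a nondegenerate local minimizer $a\ne x_1^*$ with $\Delta=f(x_1^*)-f(a)\ge0$. Suppose also that $h$ is small enough in terms of the conditioning at $a$ and the smoothness of the data. Then the steepest descent path of $P$ from one prescribed point ends at a feasible point $\hat x\neq x_1^*$ at or below any preassigned level in $[f(a),f(x_1^*)]$. Its length is at most

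$$K_nR^n/h^{n-1}. \tag{0.2}$$

Neither this bound nor the condition on $h$ involves $\Delta$. The order (0.2) is optimal for auxiliary functions built from local information. In contrast, on a family of problems with fixed $R$ and $h$, the function of [1], under its own parameter condition, needs at least a constant times $\Delta^{-(n-1)/2}$ prescribed initial points.

## § 1. Introduction

A filled function is meant to lead a local method from a known minimizer $x_1^*$ to a lower one. For (0.1), Ge [1], extending [2], used

$$\frac1{r+F(x)}\exp(-\|x-x_1^*\|^2/\rho^2), \tag{1.1}$$

where $F$ is an exact penalty function. For suitable $r$ and $\rho$ his theorems exclude minimizers and saddle points of (1.1) from the higher basins, and he argued that such a point exists in a lower basin. That a descent from one of his $2n$ initial points finds it was not proved.

Later work has improved the shape of the function [3, 4], treated constrained and nonsmooth problems [5, 6], and removed the parameters [7]. These results concern where the stationary points lie, and do not ensure that a given descent reaches the lower region. Convergence with probability one has been obtained by a randomized algorithm [8]. Outside this theory, proximal basin hopping [9] converges with high probability when enough samples are taken, assuming among other things that the global minimum value is separated from the other local minimum values.

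This paper gives a filled function for which one descent is sufficient whenever a nondegenerate lower minimizer exists and a step $h$ is small enough. To the author's knowledge no earlier filled function has this guarantee. The descent ends at an exactly feasible point, even if the feasible set has measure zero. The main device is a change of variables which enlarges each well conditioned lower minimizer to a ball of fixed radius, however little lower it is, and which is nonsingular outside the lower feasible set.

Several other ingredients are known. The multiplier estimate is of the type introduced by Glad and Polak [10]. Composing a model function with a change of variables is the method of navigation functions [11]. Valleys along prescribed paths occur in [12], and dense curves are used for global optimization in [13]. Filled functions sharing their lower minimizers with the objective appear in [14]. The hidden well argument of Theorem 4 is classical [15].

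Section 2 contains the construction, the main result (Theorem 2) and two lower bounds. Section 3 describes the algorithm. Section 4 discusses the scope of the results.

## § 2. The Global Minimization along One Descent Path

Throughout, $n\ge2$ and $f,c_i\in C^2(\mathbb R^n)$. The Euclidean and operator norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and the Clarke subdifferential $\partial$. The symbols $K_n$ and $k_n$ denote positive constants depending only on $n$, not always the same.

Place the known constrained local minimizer at $x_1^*=0$. Choose $r$ with

$$r+f(0)\ge0, \tag{2.1}$$

where equality is allowed only if $0$ is a strict constrained local minimizer. The set to be found is

$$Z=\{x\ne0:\ x\text{ is feasible and } r+f(x)\le0\}. \tag{2.2}$$

Assume that $0<h\le R/2$ and that

$$\|x\|\le R-h\quad\text{for all feasible }x\text{ with }f(x)\le f(0). \tag{2.3}$$

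Such an $R$ exists under the coercivity assumption of [1]. Then $Z$ is a compact subset of $\Omega=\{x:\|x\|<R\}$.

**Definition 1.** *A function $P$ on $\Omega$, locally Lipschitz on $\Omega\setminus Z$, is a filled function of (0.1) at $0$ if*

(i) *$P(x)<P(0)$ for all $x\ne0$;*

(ii) *$0\notin\partial P(x)$ for all $x\in\Omega\setminus Z$, $x\ne0$;*

(iii) *the local minimizers of $P$ are exactly the constrained local minimizers of (0.1) which lie in $Z$.*

Unlike Definition 4 of [1], this does not ask that the whole basin at $0$ be part of a hill. It asks more in (ii) and (iii); in particular, saddle points are not accepted in place of minimizers.

**Definition 2.** *A descent path of $P$ is a locally absolutely continuous solution of $\dot x(\tau)\in-\partial P(x(\tau))$ in $\Omega\setminus Z$, continued forward as far as possible.*

The map $\partial P$ is upper semicontinuous with nonempty compact convex values [16]. An inclusion with such a right side has a local solution from every initial point [17, Chapter 2]. The results below hold for all solutions.

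**Definition 3.** *A constrained local minimizer is nondegenerate if the gradients of the active constraints (including the equalities) are linearly independent, the multipliers of the active inequalities are positive, and the Hessian of the Lagrangian is positive definite on the subspace orthogonal to the active gradients.*

We first express such minimizers as simple zeros of a map. Let $A(x)$ have the rows $\nabla c_i(x)^T$, and put

$$C=\operatorname{diag}(c_i),\qquad M=AA^T+C^2,\qquad q=\det M,\qquad y=\operatorname{adj}(M)A\nabla f .$$

Let $w_i=qc_i$ for $i\le m'$ and $w_i=c_iy_i$ for $i>m'$. Define

$$G=q\nabla f-A^Ty+A^Tw. \tag{2.4}$$

This map is a polynomial in $c_i,\nabla c_i,\nabla f$, so it is $C^1$ on $\mathbb R^n$. Without constraints, $G=\nabla f$.

**Lemma 1.** *$G$ vanishes at every constrained local minimizer $a$. If $a$ is nondegenerate, then $G'(a)$ is nonsingular.*

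*Proof.* Note that $\xi^TM\xi=\|A^T\xi\|^2+\|C\xi\|^2$. Hence $q(a)\neq0$ exactly when the active gradients are independent.

If $q(a)=0$, then $My=0$ at $a$. Thus $A^Ty=0$, $Cy=0$ and $w=0$, and so $G(a)=0$.

If $q(a)\ne0$, put $\lambda=y/q$, $b=w/q$ and $\ell=\nabla f-A^T\lambda$ near $a$. Then

$$G=q(\ell+A^Tb),\qquad A\ell=C^2\lambda. \tag{2.5}$$

The Kuhn–Tucker multiplier $\lambda^*$ satisfies $A^T\lambda^*=\nabla f$ and $C\lambda^*=0$. Therefore $M\lambda^*=A\nabla f$ and $\lambda(a)=\lambda^*$. This gives $\ell(a)=0$, $b(a)=0$ and $G(a)=0$.

Now let $a$ be nondegenerate and $G'(a)d=0$. Denote derivatives at $a$ along $d$ by dots. From (2.5) and $c_i\lambda_i=0$ at $a$,

$$\dot\ell+A^T\dot b=0,\qquad A\dot\ell=C^2\dot\lambda. \tag{2.6}$$

Here $\dot b_i$ equals $\dot c_i$ for an equality, $\lambda_i\dot c_i$ for an active inequality, and $c_i\dot\lambda_i$ for an inactive one. Multiplying the first equation by $\dot\ell^T$ gives

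$$\|\dot\ell\|^2+\sum_{i\text{ inactive}}c_i^3\dot\lambda_i^2=0 .$$

Hence $\dot\ell=0$, and $\dot\lambda_i=\dot b_i=0$ for inactive $i$. Independence of the active gradients then gives $\dot b=0$, so $\nabla c_i^Td=0$ for all active $i$. Finally $0=\dot\ell=Hd-A^T\dot\lambda$, where $H$ is the Hessian of the Lagrangian. Thus $d^THd=0$ and $d=0$. ∎

Let $\omega(h)$ be the maximum of $\|G'(x)-G'(\bar x)\|$ over $\|x\|,\|\bar x\|\le2R$, $\|x-\bar x\|\le h$. From now on $\kappa>0$ and $h$ are required to satisfy

$$\varepsilon:=\sqrt n\,\kappa\,\omega(h)\le\frac1{48}. \tag{2.7}$$

For any $\kappa$ this holds for all small $h$. A point $a$ will be called *regular* if

$$G(a)=0,\qquad \|G'(a)^{-1}\|_F\le\kappa. \tag{2.8}$$

By Lemma 1, each nondegenerate minimizer is regular for large $\kappa$. Neither (2.7) nor (2.8) involves $r$ or the difference $f(0)-f(a)$.

Next we construct the change of variables. Put

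$$v=\Big(\max(0,r+f)^2+\sum_{i\le m'}c_i^2+\sum_{i>m'}\min(0,c_i)^2\Big)^{1/2}.$$

This function is $C^1$ where it is positive, and its zeros other than $0$ form $Z$. Let $L>0$ be an upper bound for $(\|\nabla f\|^2+\sum\|\nabla c_i\|^2)^{1/2}$ on $\Omega$. Then $L$ is a Lipschitz constant of $v$ there.

Let $J(x)$ be the matrix with columns $[G(x+he_j)-G(x)]/h$. Where $J$ is nonsingular, define

$$N=J^{-1}G,\qquad T(x)=x-N(x),\qquad p=\Big(\frac{\|J^{-1}\|_F^2}{4\kappa^2}+\frac{\|N\|^2}{h^2}\Big)^{1/2}.$$

Elsewhere put $p=\infty$. Fix a smooth function $\varphi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty]$, with $|\varphi'|\le2$. Put

$$\chi(x)=\frac{\varphi(p(x))\,[1-\varphi(2\|x\|/h)]}{1+v(x)/(Lh)},\qquad \eta=1-\chi,\qquad \sigma=\frac h{64}. \tag{2.9}$$

Fix a smooth $\zeta_0$ with $\zeta_0(s)=s$ on $[0,\sigma]$, $0\le\zeta_0'\le1$ and $\zeta_0\le2\sigma$. Let $\zeta(z)=\zeta_0(\|z\|)z/\|z\|$, $\zeta(0)=0$. The matrix $\zeta'(z)$ is symmetric with eigenvalues in $[0,1]$. For $z\in\mathbb R^n$ and $x\in\Omega$ define

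$$W(z,x)=\chi(x)\,\zeta(z-T(x)), \tag{2.10}$$

with $W=0$ where $J$ is singular.

**Lemma 2.** (i) *$\chi$ has the Lipschitz constant $8/h$ on $\Omega$. For $x\in\Omega\setminus Z$ one has $\chi<1$, and $\chi$ and $W$ are $C^1$ there.*

(ii) *$\|W(z,x)-W(z,\bar x)\|\le\frac12\|x-\bar x\|$ for all $z$ and all $x,\bar x\in\Omega$.*

(iii) *If $a\in Z$ is regular, then $\|a\|\ge h$, $\chi(a)=1$ and $T(a)=a$.*

*Proof.* Let dots denote derivatives along a unit vector $d$. Estimating column by column gives

$$\|J-G'\|_F\le\varepsilon/\kappa,\qquad \|\dot J\|_F\le\varepsilon/(\kappa h). \tag{2.11}$$

Where $p\le2$ we have $\|J^{-1}\|_F\le4\kappa$ and $\|N\|\le2h$. Since

$$\dot T=J^{-1}(J-G')d+J^{-1}\dot JN,$$

it follows there that

$$\|\dot T\|\le12\varepsilon\le\frac14,\qquad |\dot p|\le\frac{\|J^{-1}\dot JJ^{-1}\|_F}{2\kappa}+\frac{\|\dot N\|}h\le\frac{1+20\varepsilon}h\le\frac3{2h}. \tag{2.12}$$

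Near any point with $p>2$, including one where $J$ is singular, $\varphi(p)$ vanishes identically. So $\varphi(p)$ is $C^1$.

The three factors of $\chi$ lie in $[0,1]$ and have the Lipschitz constants $3/h$, $4/h$ and $1/h$. Also $\chi=0$ for $\|x\|\le h/2$, and $v>0$ outside $Z\cup\{0\}$. This proves (i).

The map $W(z,\cdot)$ is locally Lipschitz, and almost everywhere its derivative has norm at most $2\sigma\cdot8/h+1/4=1/2$. As $\Omega$ is convex, (ii) follows.

For (iii), Lemma 1 gives $G(0)=0$. If $\|a\|<h$, then

$$0=\|G(0)-G(a)\|\ge(1/\kappa-\omega(h))\|a\|>0,$$

which is impossible. By (2.11), $J(a)=G'(a)(I+E)$ with $\|E\|\le\varepsilon$, so $\|J(a)^{-1}\|_F\le2\kappa$. Moreover $N(a)=0$. Hence $T(a)=a$ and $p(a)\le1$. Since $v(a)=0$, we get $\chi(a)=1$. ∎

**Lemma 3.** *For $x\in\Omega\setminus Z$ the equation*

$$z=x+W(z,x) \tag{2.13}$$

*has a unique solution $z=\Psi(x)$. The map $\Psi$ is injective and $C^1$, equals the identity for $\|x\|\le h/2$, and satisfies*

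$$\|\Psi(x)-x\|\le2\sigma,\qquad \|\Psi'(x)\|\le\frac3{2\eta(x)},\qquad \|\Psi'(x)^{-1}\|\le2. \tag{2.14}$$

*If $a\in Z$ is regular, then*

$$\|\Psi(x)-a\|>\sigma\quad\text{for all }x\in\Omega\setminus Z. \tag{2.15}$$

*Proof.* The right side of (2.13) is a contraction in $z$ with constant $\chi(x)<1$. So the solution exists and is unique. By the implicit function theorem it is $C^1$, with

$$\Psi'=(I-\chi\zeta')^{-1}(I+W_x).$$

The symmetric matrix $I-\chi\zeta'$ has eigenvalues in $[\eta,1]$. Moreover $\|W_x\|\le1/2$ and $\|W\|\le2\sigma$. This gives (2.14). Where $\chi=0$ we have $\Psi(x)=x$.

By Lemma 2(ii), for each $z$ at most one $x\in\Omega$ satisfies (2.13). In particular $\Psi$ is injective. If $\|z-a\|\le\sigma$, then Lemma 2(iii) gives $W(z,a)=z-a$, so that one point is $a$. Since $a\in Z$, such a $z$ is not a value of $\Psi$. ∎

Thus in the variable $z$ a regular point of $Z$ occupies a whole ball. A curve meeting all such balls is given by the next lemma.

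**Lemma 4.** *There is a smooth unit vector $u(t)$, $t\ge0$, depending only on $n,R,h$, with bounded derivative and equal to $e_1$ on $[0,h/2]$, for which $\gamma(t)=tu(t)$ has the following properties.*

(i) *Its length on $[0,R+h]$ is at most $K_nR^n/h^{n-1}$.*

(ii) *There are at most $K_n(R/h)^n$ numbers $t_j\in(h/2,R-h]$ such that every $a$ with $h\le\|a\|\le R-h$ satisfies $\|\gamma(t_j)-a\|\le\sigma$ for some $j$.*

*Proof.* Let $\theta=\sigma/(2R)$. Take a maximal $\theta$-separated subset of the unit sphere containing $e_1$. It has at most $K_n\theta^{1-n}$ points, and the closed balls of radius $\theta$ about them cover the sphere. Since the sphere is connected, so is the graph joining those points at distance at most $2\theta$.

Traverse a spanning tree twice along great circle arcs, pausing at each vertex. This gives a smooth curve $u_0$ of period $1$, equal to $e_1$ near $0$, with length at most $K_n\theta^{2-n}$ per period. Mark one passage through each vertex, periodically.

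For $t\ge h/2$ put $u(t)=u_0((2t-h)/\sigma)$, which has period $\sigma/2$. Let the $t_j$ be the marked times in $(h/2,R-h]$. There are $O(R/h)$ periods in $[0,R+h]$, and $\|\gamma'\|\le1+(R+h)\|u'\|$ there. This gives (i) and the count in (ii).

Finally, $[\|a\|-\sigma/2,\|a\|]$ is a full period. It contains a $t_j$ with $\|u(t_j)-a/\|a\|\|\le\theta$, and then $\|\gamma(t_j)-a\|\le\sigma/2+R\theta=\sigma$. ∎

Now set

$$\Lambda=1+(R+h)\max\|u'\|,\qquad \beta=\frac h{64\Lambda R},\qquad \vartheta(s)=\frac s{1+s}.$$

For $x\in\Omega\setminus Z$, $x\ne0$, we have $\Psi(x)\ne0$, and we put

$$t=\|\Psi(x)\|,\qquad \alpha=\Big\|\frac{\Psi(x)}t-u(t)\Big\|,\qquad s=\frac{4\alpha}{\beta\eta^2}.$$

The function to be studied is defined by $P(0)=R+h$ and

$$P(x)=\begin{cases}R+h-t+\beta t\eta\,\vartheta(s),&x\in\Omega\setminus Z,\ x\ne0,\\ r+f(x),&x\in Z.\end{cases} \tag{2.16}$$

The set $\Gamma$ on which $\alpha=0$ will be called the *valley*. It has measure zero, and $P$ is $C^1$ outside $Z\cup\Gamma\cup\{0\}$.

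**Theorem 1.** *Under (2.1), (2.3) and (2.7), $P$ is a filled function of (0.1) at $0$. No constraint qualification or nondegeneracy is needed.*

*Proof.* By Lemmas 2 and 3, $P$ is locally Lipschitz outside $Z\cup\{0\}$. Near $0$ we have $\Psi(x)=x$, $\eta=1$ and $u=e_1$. There $P-P(0)$ is $\|x\|$ times a Lipschitz function of $x/\|x\|$, so it is Lipschitz as well.

Since $0<t<R+h$ and $0\le\beta\eta\vartheta<1$, we have $0<P<P(0)$ outside $Z\cup\{0\}$. On $Z$ we have $P\le0$. This proves property (i).

For (ii), let $S=u'u^T-uu'^T$. This matrix is skew, $Su=u'$ and $\|S\|=\|u'\|$. On $\Omega\setminus(Z\cup\{0\})$ define the continuous vector field

$$Y(x)=\Psi'(x)^{-1}\big(z/t+S(t)z\big),\qquad z=\Psi(x). \tag{2.17}$$

Then $\|Y\|\le2\Lambda$. Along $Y$ the derivative of $t$ is $1$, and that of $z/t-u(t)$ is $S(z/t-u(t))$. Hence the derivative of $\alpha$ is zero. Outside $\Gamma$ we therefore have

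$$\nabla P^TY=-1+\beta\eta\vartheta+\beta t(\vartheta-2s\vartheta')\nabla\eta^TY .$$

From $0\le s\vartheta'\le\vartheta\le1$ we get $|\vartheta-2s\vartheta'|\le1$. Consequently

$$\nabla P^TY\le-1+\beta+\beta\cdot\frac{3R}2\cdot\frac8h\cdot2\Lambda=-\frac58+\beta\le-\frac12 .$$

The set $\partial P(x)$ is the convex hull of limits of gradients, and these may be taken outside any given null set [16, Theorem 2.5.1]. So

$$\xi^TY(x)\le-\tfrac12\quad\text{for all }\xi\in\partial P(x),\ x\in\Omega\setminus(Z\cup\{0\}). \tag{2.18}$$

This proves (ii).

By (i) and (ii), all local minimizers of $P$ lie in $Z$. For $x\in Z$, the nearby points with smaller $P$ are exactly the nearby feasible points with smaller $f$. This proves (iii). ∎

Theorem 1 locates the minimizers of $P$. The following theorem shows that descent reaches the set in which they lie.

**Theorem 2.** *Assume (2.1), (2.3) and (2.7). Let $0<\delta\le h/2$ and $\delta e_1\notin Z$. Then every descent path of $P$ from $\delta e_1$ has the following properties.*

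(i) *It has length at most $K_nR^n/h^{n-1}$. It ends, within time $8\Lambda^2(R+h)$, at a point $\hat x$ of $Z$ or of the boundary of $\Omega$.*

(ii) *If $Z$ contains a regular point, then $\hat x\in Z$. Thus $\hat x$ is feasible, $\hat x\ne x_1^*$ and $f(\hat x)\le-r$.*

(iii) *If $\hat x\notin Z$, the path has passed within distance $3\sigma$ of every point $a$ with $h\le\|a\|\le R-h$.*

*Proof.* The initial point lies in $\Gamma$. We first show that the path cannot leave $\Gamma$. Write

$$P=R+h-t+ge,\qquad e=t\alpha=\|\Psi(x)-\gamma(t)\|,\qquad g=\frac4{\eta(1+s)}.$$

Regard $e$ as a function of $z$, at a point with $\alpha>0$. Let $\psi$ be the angle between $z$ and $u(t)$, so that $e=2t\sin(\psi/2)$. The component of its gradient tangent to the sphere $\|z\|=t$ has norm $\cos(\psi/2)$. By (2.14), the gradients with respect to $x$ satisfy

$$\|\nabla e\|\ge\tfrac12\sqrt{1-\alpha^2/4},\qquad \|\nabla t\|\le\frac3{2\eta}.$$

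Outside $\Gamma$,

$$-\nabla P^T\nabla e\le\|\nabla e\|\,\big(\|\nabla t\|-g\|\nabla e\|+e\|\nabla g\|\big). \tag{2.19}$$

Let $x\to x_0\in\Gamma$. Then $e\to0$, $\alpha\to0$ and $g\to4/\eta(x_0)$, while $\nabla g$ stays bounded because $g$ is Lipschitz near $x_0$. The upper limit of the bracket in (2.19) is therefore at most

$$\frac3{2\eta(x_0)}-\frac2{\eta(x_0)}<0 .$$

So near $x_0$ the function $e$ decreases along a descent path whenever $e>0$. A path through $x_0$ must then remain in $\Gamma$ for some further time.

While the path is in $\Gamma$ we have $\Psi(x)=\gamma(t)$. There (2.17) reads $Y=\Psi'^{-1}\gamma'(t)$, so $\dot x=\dot t\,Y$ almost everywhere. Taking $\xi=-\dot x$ in (2.18) gives $\dot t\,\|Y\|^2\ge1/2$. Hence

$$\dot t\ge\frac1{8\Lambda^2},\qquad \|\dot x\|\le2\|\gamma'(t)\|\,\dot t. \tag{2.20}$$

In particular $t$ does not fall below $\delta$. The set $\Gamma\cap\{t\ge\delta\}$ is closed in $\Omega\setminus Z$, so the whole path lies in it.

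Since $t<R+h$, (2.20) and Lemma 4(i) give the bounds on time and length. The path therefore has a limit $\hat x$. If $\hat x$ were in $\Omega\setminus Z$, the path could be continued. This proves (i).

Suppose $\hat x\notin Z$. Then $\|\hat x\|=R$, and by (2.14) the variable $t$ has taken every value in $[\delta,R-2\sigma)$. These values include all the $t_j$. By Lemma 4(ii), for each $a$ with $h\le\|a\|\le R-h$, some point $x\in\Omega\setminus Z$ of the path satisfies

$$\|\Psi(x)-a\|\le\sigma. \tag{2.21}$$

Together with (2.14) this proves (iii).

A regular point $a\in Z$ has $h\le\|a\|\le R-h$, by Lemma 2(iii) and (2.3). For such a point (2.21) contradicts (2.15). This proves (ii). ∎

Part (iii) also applies to degenerate problems. For instance, the path ends in $Z$ whenever $Z$ contains a closed ball of radius $3\sigma$ whose center has norm at least $h$.

To compare $P$ with (1.1), it is enough to consider problems without constraints. Fix a smooth function $B$ with $B(s)=1-s^2$ on $[0,1/2]$, strictly decreasing on $[0,1]$, and zero for $s\ge1$. For $3D\le\|a\|\le R-2D$ and $0<\Delta\le D^2/4$ put

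$$f_0(x)=-D^2B(\|x\|/D),\qquad f_a(x)=f_0(x)-(D^2+\Delta)B(\|x-a\|/D). \tag{2.22}$$

The origin is a strict local minimizer, and $f_a(a)=f_a(0)-\Delta$. Every $x\ne0$ with $f_a(x)\le f_a(0)$ satisfies $\|x-a\|\le\sqrt\Delta$.

The Hessian at $a$ is $2(1+\Delta/D^2)I$, and the third derivatives are bounded by $K_n/D$. So (2.3), (2.7) and (2.8) hold with $\kappa=\sqrt n$ and $h=k_nD\le D$. Taking $r=-f_a(0)$, Theorem 2 finds $Z$ by one path of length at most $K_nR^n/D^{n-1}$, for all $a$ and $\Delta$. Filled functions of the customary form behave differently.

**Theorem 3.** *Let $L_0=\max\|\nabla f_a\|$. Let $\Phi(s,y)$ be $C^1$ for $s>0$, $y\ge0$, and suppose that*

$$\Phi_s<0,\qquad 2L_0|\Phi_y|\le|\Phi_s|\qquad\text{for }s\ge2D. \tag{2.23}$$

*Suppose a descent path of $\Phi(\|x\|,f_a(x)-f_a(0))$ in $x\neq0$ starts at $x_1$, $\|x_1\|\le D$, and reaches a point $x\ne0$ with $f_a(x)\le f_a(0)$. Then the angle between $x_1$ and $a$ is at most $K\sqrt\Delta/\|a\|$, where $K$ depends only on $B$.*

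*Hence a set of such initial points which succeeds for every $a$ of a given norm has at least $k_n(\|a\|/\sqrt\Delta)^{n-1}$ elements.*

*Proof.* Let $\psi$ be the angle between $x$ and $a$. Outside the ball $\|x-a\|\le D$ the gradient is radial, so $\psi$ is constant. For $\|x\|\ge2D$ a change of time gives

$$\dot x=x/\|x\|-b\nabla f_a(x),\qquad |b|\le1/(2L_0).$$

Thus $\|x\|$ increases at rate at least $1/2$, and the path spends time at most $4D$ in that ball.

In the ball, $\nabla f_a(x)$ is $x-a$ times a scalar bounded by a constant $K_1$ depending only on $B$. The component of $x-a$ orthogonal to $x$ has norm $\|a\|\sin\psi$. Also $\|x\|\ge2\|a\|/3$ and $L_0\ge D$. Therefore

$$|\dot\psi|\le\frac{3K_1}{4D}\,\psi .$$

So the initial angle is at most $\exp(3K_1)$ times the final one, which is at most $\arcsin(\sqrt\Delta/\|a\|)$. The last assertion follows by comparing the areas of spherical caps. ∎

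Condition (2.23) holds for every decreasing function of $\|x\|$ alone. It also holds for (1.1) under conditions (2.9) and (2.29) of [1]. Indeed, the S-basin at $0$ has radius $D$, so those conditions give $0<\rho^2/[r+f_a(0)]\le2D/L_0$. Then $|\Phi_y/\Phi_s|\le D/(L_0s)\le1/(2L_0)$ for $s\ge2D$. Thus no finite set of initial points, and in particular not the $2n$ points of [1], is sufficient for all $a$ and $\Delta$.

The last theorem of this section shows that the order of the length in Theorem 2 cannot be reduced.

**Theorem 4.** *Let $R\ge14D$. Suppose a rule assigns to each objective $f$ an auxiliary function $Q_f$ on $\Omega$, where $Q_f(x)$ depends only on $x$ and on the restriction of $f$ to the balls of radius $D$ about $x$ and $0$. Fix finitely many initial points in $\|x\|\le D$.*

*Suppose that for each $a$ in (2.22), and each choice of descent paths of $Q_{f_a}$ from these points, some path meets the ball $\|x-a\|\le D$. Then any descent paths of $Q_{f_0}$ from these points have total length at least $k_nR^n/D^{n-1}$.*

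*Proof.* The functions $Q_{f_a}$ and $Q_{f_0}$ agree for $\|x-a\|>2D$. If the paths for $f_0$ all avoided the ball of radius $3D$ about $a$, they would also be descent paths for $f_a$, contrary to the hypothesis.

The shell $5D\le\|a\|\le R-2D$ contains at least $k_n(R/D)^n$ points at mutual distances at least $7D$. For each of them some path crosses the shell $3D<\|x-a\|<7D/2$. These shells are disjoint, and each crossing has length at least $D/2$. ∎

The function $P$, with $h=k_nD$ and with $\kappa$ and $L$ fixed for the family (2.22), is given by such a rule.

## § 3. The Algorithm and Some Practical Remarks

The algorithm uses a tolerance $\varepsilon_0>0$.

1. Find a constrained local minimizer $x_1^*$. Let $X$ be the set of feasible points with $f\le f(x_1^*)$, assumed bounded. Choose $R,h,\kappa,L$ so that the requirements of Section 2 hold with any point of $X$ as the origin.

2. Put $r=\varepsilon_0-f(x_1^*)$ and construct $P$ at $x_1^*$. Follow its descent path from $x_1^*+\delta e_1$, $0<\delta\le h/2$, to the end point $\hat x$. If the initial point is in $Z$, take it as $\hat x$.

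3. If $\hat x\notin Z$, stop and return $x_1^*$.

4. Starting from $\hat x$, find a constrained local minimizer $x_2^*$ with $f(x_2^*)\le f(\hat x)$. Replace $x_1^*$ by $x_2^*$ and go to 2.

**Theorem 5.** *Let $f^*$ be the global minimum and $f_1$ the value found in step 1. Suppose some global minimizer is regular. Then the algorithm stops after at most $1+(f_1-f^*)/\varepsilon_0$ descent paths and returns a feasible point with $f<f^*+\varepsilon_0$.*

*If $f$ takes only $\nu<\infty$ values at the constrained local minimizers in $X$, then at most $\nu$ paths are used, whatever $\varepsilon_0$ is. In this case the returned point is a global minimizer for all sufficiently small $\varepsilon_0$.*

*Proof.* Step 4 lowers $f(x_1^*)$ by at least $\varepsilon_0$, which gives both counts. As long as $f(x_1^*)\ge f^*+\varepsilon_0$, the regular global minimizer lies in $Z$, and Theorem 2(ii) prevents the algorithm from stopping. The last assertion is trivial for $\nu=1$. Otherwise it holds once $\varepsilon_0$ does not exceed the difference between the two smallest values. ∎

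The bounds of Theorem 2 do not depend on $\varepsilon_0$. So there is no ratio to be adjusted in both directions, as there is in steps 7 and 9 of [1].

The initial direction is not delicate. For $\|x\|<h/2$, let $\psi$ be the angle between $x$ and $e_1$, with initial value $\psi_0<\pi$. While $\psi>0$, (2.16) gives

$$\frac{d\psi}{d\log\|x\|}\le-4\vartheta'(8/\beta)\cos(\psi_0/2)<0$$

along a descent path. Hence a path starting close enough to $0$ on any ray other than that of $-e_1$ joins the valley, unless it meets $Z$ first.

The valley is narrow, but it can be traced without integrating a differential inclusion. For $z=\gamma(t_j)$, start from $x=z$ and iterate

$$x\leftarrow z-W(z,x). \tag{3.1}$$

The iterates stay within $2\sigma$ of $z$ and, by Lemma 2(ii), converge with ratio $1/2$. The limit either lies in $Z$ or is the point of the valley with $\Psi(x)=z$. By Lemma 4(ii) and the proof of Lemma 3, every regular point of $Z$ is one of these limits. Thus $k$ iterations at each of the $K_n(R/h)^n$ nodes approximate all regular points of $Z$ to within $2^{-k}h$.

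## § 4. Conclusion

For problem (0.1) with a regular lower minimizer, one descent path of the filled function (2.16) reaches a feasible point at or below the prescribed level. The bound on its length is independent of the difference between the minimum values and has the optimal order. Theorem 3 shows that (1.1), and every function of distance and objective value satisfying (2.23), lacks this property.

The method has limitations. It uses first derivatives and needs bounds for $L$ and $\omega$. It treats the smooth constrained problem directly, and not an arbitrary nonsmooth objective. Like (1.1), the function $P$ is discontinuous at the level $-r$. Its cost is exponential in $n$, as Theorem 4 requires, and no saving over Newton's method started from a sufficiently fine grid is claimed. No numerical experiments have been made.
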